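# Optimal Rates for Model-Dependent Feature Extractors

Claude

*Autonomous unpublished manuscript*

Tsuda, Kawanabe, Rätsch, Sonnenburg, and Müller (2002) proposed judging a feature extractor by the error of the best linear classifier in its feature space, and designed the TOP kernel to make this error small. We ask how small any $D$ features constructed from $n$ samples can make it. The models are analytic. The features are arbitrary, possibly discontinuous, functions stored with $O(\log n)$ bits each. Let $D_k$ be the number of parameter derivatives of the posterior log-odds, of order at most $k$, that are linearly independent modulo constants. Suppose that a basis of them, apart from the log-odds itself, is algebraically independent on a piece of the Bayes boundary. Then, under regularity conditions, the local minimax excess error is $n^{-k+o(1)}$ whenever $D_{k-1}\le D<D_k$, and the TOP kernel of order $k-1$ attains it. For Gaussian mixtures in $d\ge2$ dimensions, under a nondegeneracy condition, the optimal exponent lies between a constant times $D^{1/d}$ and $1+D(D-1)/2$. Both lower bounds follow from a theorem that reduces such features to a question about polynomials.

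## 1 Introduction

A probabilistic model can be used for classification in two stages. Its parameter is first estimated from $n$ samples, and the fitted model then supplies features to a linear classifier. The Fisher kernel (Jaakkola & Haussler, 1999) and the TOP kernel (Tsuda, Kawanabe, et al., 2002) both work in this way. The latter article called such maps *model-dependent feature extractors* and proposed exploring the whole family. It showed that the TOP features admit a linear classifier with excess error $O_p(n^{-1})$, and that exponential families admit one with no excess error.

Other members of the family have been proposed, including score spaces (Smith & Gales, 2002) and marginalized kernels (Tsuda, Kin, & Asai, 2002). The Fisher kernel has also been analyzed asymptotically (Tsuda, Akaho, Kawanabe, & Müller, 2004). These works concern particular extractors. They leave open whether some other choice of the same number of features is much better.

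The difficulty is that a classifier needs only the sign of the log-odds, so linear approximation theory does not apply. Lower bounds for sign representations are the subject of dimension complexity (Ben-David, Eiron, & Simon, 2002; Forster, 2002; Kamath, Montasser, & Srebro, 2020). Its standard methods give only constant bounds for semialgebraic problems of fixed dimension (Hatami, Hatami, Pires, Tao, & Zhao, 2022). Recently, Bun and Juvekar (2026) obtained exponential bounds for intersections of halfspaces by showing that spherical averaging makes an arbitrary representation smooth. Their bounds grow with the input dimension. Here the model is fixed, has no symmetry, and may have just two input variables.

In this article, we determine the optimal rate for every $D$ under an algebraic independence condition (Theorem 1). We also bound it on both sides for Gaussian mixtures (Theorem 3). The main work is Theorem 2, which transfers an inequality for polynomials to arbitrary features of polynomial precision. Its proof draws on three existing ideas: averaging lemmas (Golse, Lions, Perthame, & Sentis, 1988), regularity by integration for functional equations (Járai, 2005), and polynomial approximation across scales (Campanato, 1963). The upper bounds are routine. The lower bounds are, to our knowledge, new.

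## 2 Performance Measures

Let $x$ range over a connected open set $\mathcal X\subset\mathbb R^d$, and let $y=\pm1$ be the label. Write the parameter as $\theta=(c,\xi)\in\mathbb R\times\mathbb R^{p-1}$ and the posterior log-odds as

$$v(x,\theta)=g(x,\xi)-c .$$

In a generative model, $c$ is the negative prior log-odds. Fix an interior parameter $\theta_0=(c_0,\xi_0)$. We always assume:

**(R1)** The function $g$ is real analytic, and the density $p(x\mid\theta)$ is positive and continuous. The Hellinger distance between the joint laws at $\theta$ and $\theta_0$ is $O(|\theta-\theta_0|)$.

The upper bound in section 3 also uses:

**(R2)** Uniformly for $\theta$ near $\theta_0$, we have $\Pr_\theta(|v(x,\theta)|\le t)\le Ct$. Moreover, for each $\alpha$, the supremum of $|\partial_\xi^\alpha g(x,\xi)|$ over $\xi$ near $\xi_0$ has bounded moments of every order.

Let $L^*$ be the Bayes error. As in Tsuda, Kawanabe, et al. (2002), let $R(f)$ be the least error, under the true parameter, of a classifier that predicts $+1$ exactly when $w^\top f(x)+b>0$. Thus $R$ measures the features and excludes the cost of learning $w$ and $b$.

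An *extraction rule of dimension $D$* turns $n$ samples, and possibly a random seed, into a measurable map

$$f:\mathcal X\to\{j\in\mathbb Z:|j|\le n^C\}^D .$$

The constant $C$ is arbitrary. After scaling, this says that each feature is a fixed-point number with $O(\log n)$ bits. Nothing else is required of $f$. The rule *attains the exponent* $a$ if

$$\sup_{|\theta-\theta_0|\le n^{-1/2}}\Pr\nolimits_\theta\big(R(f)-L^*>n^{-a}\big)\to0 .$$

Let $\kappa(D)$ be the supremum of the attainable exponents. Rules may know $\theta_0$, which only strengthens the lower bounds. In the upper bounds, $\hat\theta$ is any estimator that is $n^{1/2}$ consistent uniformly on these balls.

## 3 The TOP Kernel of Order $k$

Let $D_k$ be the dimension, modulo constants, of the span of the functions $\partial_\xi^\alpha g(\cdot,\xi_0)$ with $|\alpha|\le k$. Wherever $D_k$ is used, we assume that it is locally constant in $\xi_0$. This holds outside a proper analytic set.

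Choose a basis $b_1=g,b_2,\dots,b_{D_k}$ among these derivatives. The *TOP features of order $k$* are the functions $b_j(x,\hat\xi)$. Order $0$ is the plug-in log-odds. Order $1$ is the original TOP kernel without its redundant coordinates. Higher orders were mentioned in footnote 4 of Tsuda, Kawanabe, et al. (2002).

**Proposition 1.** *Under (R1) and (R2), the TOP features of order $k-1$, clipped and rounded, attain every exponent below $k$.*

*Proof.* Fix a small $\eta>0$. With probability tending to one, $|\hat\theta-\theta|\le n^{-1/2+\eta}$. Outside a set of $x$ of probability $n^{-k-1}$, all derivatives of order at most $k$ are bounded by $n^\eta$.

The Taylor polynomial of $v$ of degree $k-1$ at $\hat\theta$ is an affine function of the features with bounded coefficients. After rounding, it differs from $v$ by at most $t=Cn^{-k/2+(k+1)\eta}$ outside that set. A wrong decision costs at most $|v|$. The excess error is therefore at most $t\Pr(|v|\le t)+n^{-k-1}=O(t^2)$. ∎

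The last step is the usual margin argument (Audibert & Tsybakov, 2007).

## 4 Optimal Rates

### 4.1 Optimality of the TOP Kernels

A *boundary patch* is a connected open piece of $\{x:v(x,\theta_0)=0\}$ on which $\nabla_xv\ne0$ and $\nabla_\xi g(x,\xi_0)$ is not constant. Its existence requires $d\ge2$. Consider the condition:

**(I$_k$)** On some boundary patch, the functions $b_2,\dots,b_{D_k}$ are algebraically independent over $\mathbb R$.

**Theorem 1.** *Let $k\ge1$, and assume (R1) and (I$_k$). If $D<D_k$, then $\kappa(D)\le k$. If (R2) also holds, then*

$$\kappa(D)=k\qquad\text{for } D_{k-1}\le D<D_k .$$

Suppose, for example, that the derivatives have no linear relations, so that $D_k=\binom{p-1+k}{k}$. Under (R1), (R2), and (I$_2$), the $p$ nonconstant TOP features have exponent $2$. No extraction rule with fewer than $p(p+1)/2$ features has a larger one.

Condition (I$_k$) can hold for every $k$ in two input dimensions. Choose numbers $\lambda_\alpha\in[1,2]$ that are linearly independent over $\mathbb Q$, and put

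$$G(x,\xi)=\sum_{\alpha\ne0}\xi^\alpha e^{\lambda_\alpha x_1}/\alpha! .$$

The model $g=x_2+G$, with $x$ uniform on $(-1,1)^2$ and $\theta_0=0$, satisfies all the assumptions.

More generally, take any $g$ with a boundary patch at $\xi_0=0$ on which $x_1$ varies. Then $g+tG$ satisfies every (I$_k$) for all but countably many $t$. Indeed, any finite set of monomials in its derivatives has an evaluation determinant that is a polynomial in $t$ with nonzero leading coefficient.

Another example is a bag of $L\ge D_k$ observations that are independent given the class, with $D_1\ge2$. The vector $(b_j)$ is then a sum of $L$ terms, so it is a submersion outside a proper analytic set. Hence (I$_k$) holds for all but countably many of the values $c_0$ for which a regular boundary point exists.

### 4.2 A Criterion in Terms of Polynomials

Near a suitable point of a boundary patch, choose analytic coordinates $x=(u,z)$ with $z=v(x,\theta_0)$. Here $u$ lies in a small closed cube $\mathcal U\subset\mathbb R^{d-1}$. For $\theta$ near $\theta_0$, the Bayes boundary is a graph $z=h(u,\theta)$. Put

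$$\ell(u)=\nabla_\theta h(u,\theta_0)=(1,-\nabla_\xi g).$$

After shrinking $\mathcal U$ and relabeling, $\partial\ell_2/\partial u_1$ has no zero on $\mathcal U$.

Let $Q$ be a parameter cube with center $\theta_Q=(c_Q,\xi_Q)$ and radius $\varrho$, meaning half its side. For a polynomial $\phi(c,\xi)$, set

$$\|\phi\|_{x,t}=\sup\{|\phi(g(x,\xi)+t',\xi)|:\ |\xi-\xi_Q|_\infty\le\varrho,\ |t'|\le t\}.$$

This is the size of $\phi$ within distance $t$ of the parameters whose Bayes boundary passes through $x$.

We say that the patch has *contact order at most $\kappa_0$ in dimension $r$* if the following holds. Take any $\eta>0$ and any sequence of cubes $Q$ shrinking to $\theta_0$. For each cube, take a space $W$ of polynomials with $\dim W\le r$, the degrees being bounded along the sequence. Draw $(u,\theta)$ uniformly from $\mathcal U\times Q$, and put $x=(u,h(u,\theta))$. Then, with probability tending to one,

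$$\|\phi\|_{x,\varrho^{\kappa_0}}\le\varrho^{-\eta}\|\phi\|_{x,0}\qquad\text{for all }\phi\in W. \tag{4.1}$$

**Theorem 2.** *Assume (R1). If a boundary patch has contact order at most $\kappa_0\ge1$ in dimension $D+1$, then $\kappa(D)\le\kappa_0$.*

The proof is in section 5. It uses only parameters within $o(n^{-1/2})$ of $\theta_0$, so the hypothesis may be checked in an analytic submodel that retains $c$.

*Proof of Theorem 1.* By Proposition 1 and Theorem 2, it suffices to prove equation 4.1 with $\kappa_0=k$ and $r=D+1\le D_k$. Suppose that it fails with probability bounded below along a sequence. We may assume $\eta\le1$. We pass to subsequences freely.

Evaluate the basis $b_j$ at $(x,\xi_Q)$, and put

$$t=\big((b_1-c_Q)/\varrho,\ b_2,\dots,b_{D_k}\big).$$

The Taylor polynomial of $g(x,\cdot)$ of degree $k$ at $\xi_Q$ is $G_t$, where the map $t\mapsto G_t$ is affine and injective. The random vector $t$ is bounded. Its law converges to that of $(\ell(u)^\top\vartheta,b_2(u),\dots,b_{D_k}(u))$, with $\vartheta$ uniform on $[-1,1]^p$. By (I$_k$), this limit gives no mass to any algebraic hypersurface.

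Define the norms for the graph of $G_t$ as for that of $g(x,\cdot)$. Let $\mathcal B$ be the set of $t$ for which some $\phi\in W$ satisfies

$$\|\phi\|_{G_t,0}<\varrho^{\eta/2}\|\phi\|_{G_t,\varrho^k}.$$

The two graphs differ by $O(\varrho^{k+1})$. By Markov's derivative inequality in the variable $c$, failure of equation 4.1 implies $t\in\mathcal B$ for small $\varrho$.

By quantifier elimination (Bochnak, Coste, & Roy, 1998), $\mathcal B$ is semialgebraic of bounded complexity. Its boundary therefore lies in the zero set of a polynomial of bounded degree. After normalization, these polynomials converge to a nonzero polynomial. Since the limit law does not charge its zero set, the sets $\mathcal B$ accumulate at some point $t^*$ where it is nonzero. A fixed ball about $t^*$ then meets $\mathcal B$ and misses its boundary, so it lies in $\mathcal B$.

Now change variables by $\xi=\xi_Q+\varrho\tau$ and $c=G_{t^*}(\xi)+\varrho^k\sigma$. The spaces $W$ still have bounded degree, and they converge to a space $\overline W$ of dimension at most $r$. The graphs of the $G_t$ become the graphs $\sigma=L(\tau)$, with $L$ in a space of dimension $D_k$. These spaces converge to a space $\mathcal L$ of the same dimension.

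A small $L$ corresponds to a $t$ near $t^*$, because the coefficient of $\tau^\alpha$ is $\varrho^{|\alpha|-k}$ times the change in the corresponding Taylor coefficient. Hence every small $L\in\mathcal L$ has a nonzero $\phi\in\overline W$ divisible by $\sigma-L(\tau)$. Each nonzero polynomial has finitely many such factors. Comparing semialgebraic dimensions with the projective space of $\overline W$ gives $r-1\ge D_k$, a contradiction. ∎

### 4.3 Gaussian Mixtures: A Special Case

For mixtures, the derivatives of the log-odds eventually satisfy nonlinear algebraic relations. Theorem 2 still applies.

**Theorem 3.** *Let each class be a finite Gaussian mixture in $\mathbb R^d$, $d\ge2$, with free means and a free class prior. The weights and covariances may be free or fixed. Suppose that, on some connected open piece of the Bayes boundary with $\nabla_xv\neq0$, the posterior probability $\pi(x)$ of some component within its class is not constant. Then there is $C^{-1}>0$ such that, for all $D\ge1$,*

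$$C^{-1}D^{1/d}\le\kappa(D)\le1+\tfrac12D(D-1).$$

The hypothesis holds for the artificial data of Tsuda, Kawanabe, et al. (2002). There the two densities are radially decreasing about different centers, so $\nabla_xv\ne0$ off the line through the centers. No boundary piece can lie in a sphere about the first center, and $\pi$ is a strictly monotone function of the distance from it.

*Proof.* For the first inequality, let $\hat\omega_j(x)$ be the estimated posterior probability of component $j$ among the components of both classes. The Bayes rule is the sign of $\sum_j\pm\hat\omega_je^{\Delta_j}$. Each $\Delta_j$ is a quadratic polynomial in $x$ with coefficients $O(|\hat\theta-\theta|)$. Expand the exponentials to order $k$ on $|x|\le\log n$. The features $\hat\omega_j(x)x^\alpha$, $|\alpha|\le2k$, then attain every exponent below $(k+1)/2$, and there are $O(k^d)$ of them. Small $D$ is covered by the plug-in rule.

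For the second inequality, we first claim that $\pi$ and some coordinate $x_e$ are algebraically independent on the boundary piece. Otherwise every coordinate is an algebraic function of $\pi$ there. Then $1/\pi=\sum_je^{A_j(\pi)}$ with algebraic functions $A_j$. Exponentials of algebraic functions that are distinct modulo constants are linearly independent over the algebraic functions (see Ax, 1971). All terms are positive, so every $A_j$ is constant. This makes $\pi$ constant, which proves the claim.

Assume that the component belongs to the positive class. Consider the submodel $(c,\xi)\in\mathbb R^2$ that multiplies its density by $\exp(\xi x_e-\psi(\xi))$, where $\psi$ is quadratic. Put $X=x_e-\psi'(\xi)$ and $a=\partial_\xi g=\pi X$. Direct differentiation gives

$$\partial_\xi a=aX-a^2-\psi''a/X .$$

Rescale a cube $Q$ to coordinates $(\sigma,\tau)\in[-1,1]^2$, and put $\nu=\varrho X$. Differentiation along the curve $c=g(x,\xi)$ is then the vector field

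$$\mathcal V_\varrho=\partial_\tau+a\partial_\sigma+\big(a\nu-\varrho a^2-\varrho^2\psi''a/\nu\big)\partial_a-\varrho^2\psi''\partial_\nu .$$

Take orthonormal bases $\phi_i$ of the spaces $W$, convergent along a subsequence. The Wronskian $\Delta=\det(\mathcal V_\varrho^{\,j}\phi_i)_{0\le i,j<\dim W}$ is a Laurent polynomial in $(a,\nu)$ of bounded degree. Its coefficients converge to those of the limiting Wronskian $\Delta_0$ for $\mathcal V_0$.

The integral curves of $\mathcal V_0$ with $a\nu\ne0$ have the form $\sigma=\sigma_0+\sigma_1e^{\nu\tau}$. No nonzero polynomial vanishes on such a curve, so $\Delta_0\not\equiv0$. For $j\ge1$, $\mathcal V_0^j\phi$ has degree at most $j-1$ in $\nu$. Hence $\Delta_0$ has degree at most $e_0=D(D-1)/2$ in $\nu$.

Substitute $\nu=\varrho X$. For almost every $(\sigma,\tau)$, we obtain a Laurent polynomial in $(a,X)$ with a coefficient of size at least a constant times $\varrho^{e_0}$. The pair $(a,X)$ converges to algebraically independent analytic functions of $u$. By compactness of normalized polynomials, $|\Delta|\ge\varrho^{e_0+\eta/2}$ with probability tending to one.

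On this event, each unit vector $\phi\in W$ has a derivative along the curve, of order at most $D$, that is at least a constant times $\varrho^{e_0+\eta/2}$. Along the curve, $\phi$ agrees with a polynomial of bounded degree up to any prescribed power of $\varrho$. Markov's derivative inequality therefore gives the same lower bound for $\|\phi\|_{x,0}$. Finally,

$$\|\phi\|_{x,\varrho^{1+e_0}}\le\|\phi\|_{x,0}+C\varrho^{e_0}.$$

Thus equation 4.1 holds with $\kappa_0=1+e_0$, and Theorem 2 applies. ∎

## 5 From Arbitrary Features to Polynomials

We now prove Theorem 2. The idea is to bound the classifier's output from above by a product of polynomial factors. If the classifier is too accurate, this bound can be improved indefinitely. That is impossible for features of polynomial precision.

### 5.1 Reduction to a Single Extractor

Suppose that a rule attains an exponent $a>\kappa_0$. Let $Q_0$ be the cube about $\theta_0$ of radius $\delta=n^{-1/2}/\log n$. By (R1), the laws of the sample for $\theta\in Q_0$ are within $o(1)$ of each other in total variation. By Fubini's theorem, there is a single extractor $f$ whose excess error is at most $n^{-a}$ for all but a fraction $o(1)$ of $Q_0$.

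Append a constant feature, and put $r=D+1$. The range of $f$ is a finite set of integer vectors. By Cramer's rule, each linear classifier on it has a representation with margin one and polynomially bounded weights. Choose optimal weights $w(\theta)$ measurably, and normalize $f$ and $w$ to unit length. For some $C_0>0$,

$$|f(x)^\top w(\theta)|\ge n^{-C_0}\qquad\text{for all }x,\theta. \tag{5.1}$$

Fix $a'\in(\kappa_0,a)$. An error at $(u,h(u,\theta)+t)$ costs at least a constant times $|t|$. Averaging over $t$ gives an $\varepsilon\in[n^{-a'/2},2n^{-a'/2}]$ such that

$$\pm f(u,h(u,\theta)\pm\varepsilon)^\top w(\theta)>0\quad\text{for both signs}, \tag{5.2}$$

outside a fraction $o(1)$ of $\mathcal U\times Q_0$.

### 5.2 Frames

For a dyadic subcube $Q$ of radius $\varrho$, let $Q^{\mathbb C}$ be the concentric open complex polydisc of radius $2\varrho$. These polydiscs are nested when the cubes are.

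A *frame* on $Q$ is a pair of real $r\times r$ matrices $A(u,z)$ and $B(\theta)$. They are polynomial in $z$ and $\theta$, respectively, and $A$ is measurable in $u$. Both are invertible at $z=h(u,\theta)$, $\theta\in Q$. Define

$$\gamma(u)=\sup_{\theta\in Q^{\mathbb C}}\|A(u,h(u,\theta))^\top B(\theta)\|,$$

$$\Psi(Q)=E\big[\log|A^{-1}f|+\log|B^{-1}w|+\log\gamma\big].$$

Here $(u,\theta)$ is uniform on $\mathcal U\times Q$, and $z=h(u,\theta)$. Since $f^\top w=(A^{-1}f)^\top A^\top B\,(B^{-1}w)$, equation 5.1 gives

$$\Psi(Q)\ge-C_0\log n. \tag{5.3}$$

The following lemma is proved in appendix B. *Rescaled variables* are $(\theta-\theta_Q)/\varrho$ and $(z-h(u,\theta_Q))/\varrho$.

**Lemma 1.** *For every $s>0$ there are $\beta>0$ and $\Lambda<\infty$ with the following property. Let $Q$ lie within distance $\beta$ of $\theta_0$, and let $0<\varepsilon\le\beta\varrho$. Let $f'(u,z)$ and $w'(\theta)$ be measurable unit vectors in $\mathbb R^r$. Let $N(u,\theta)$ be a matrix that is measurable in $u$, holomorphic of norm at most one on $Q^{\mathbb C}$, and real on $Q$. Suppose that*

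$$\pm f'(u,h(u,\theta)\pm\varepsilon)^\top N(u,\theta)w'(\theta)\ge-\beta\quad\text{for both signs}, \tag{5.4}$$

*outside a fraction $\beta$ of $\mathcal U\times Q$. Then $Q$ has a partition into dyadic cubes $\tilde Q$, of radii $\tilde\varrho\ge\varrho/\Lambda$, with frames $(U,V)$ such that*

$$E\Big[\log|U^{-1}f'|+\log|V^{-1}w'|+\log\sup_{\tilde Q^{\mathbb C}}\|U^\top NV\|+s\log(\varrho/\tilde\varrho)\Big]\le-1. \tag{5.5}$$

*The expectation is over $\mathcal U\times Q$. The degrees and rescaled coefficients of $U$ and $V$ are at most $\Lambda$. So are the norms of their inverses at the real points of each $\tilde Q$.*

### 5.3 The Iteration

Choose $\eta>0$ with $a'/2>(1/2+2\eta)(\kappa_0+\eta)$. Put $s=8C_0/\eta$, and take $\beta$ and $\Lambda$ from Lemma 1.

Call a cube *active* if its radius is at least $n^{-1/2-\eta}$ and equation 5.2 fails on at most a fraction $\beta/2$ of $\mathcal U\times Q$. Start with $Q_0$ and the identity frame. In each round, apply Lemma 1 to every active cube, with

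$$f'=\frac{A^{-1}f}{|A^{-1}f|},\qquad w'=\frac{B^{-1}w}{|B^{-1}w|},\qquad N=\frac{A(u,h(u,\theta))^\top B(\theta)}{\gamma(u)} .$$

Where $A$ is singular, define $f'$ arbitrarily. Give each new cube the frame $(AU,BV)$. We run $\lceil2C_0\log n\rceil+1$ rounds.

We first check equation 5.4 for large $n$. There are $O(\log n)$ rounds, so for some fixed $C_1$ we have $\|A\|,\|B\|\le n^{C_1}$ on the current polydiscs and $\gamma\ge n^{-C_1}$.

Cut an active cube into dyadic subcubes of radius $\varrho'\asymp n^{-1/2-2\eta}$. Within distance $O(\varrho')$ of each, Cauchy's estimates approximate $B$ by a Taylor polynomial of fixed degree, with error $o(n^{-2C_1})$. Put $M(x,\theta)=A(x)^\top B(\theta)$. Up to $o(\gamma)$, each entry of $M(x,\cdot)$ lies in one of $r$ polynomial spaces of dimension at most $r$, one for each column of $B$. These spaces do not depend on $x$.

For uniform $(u,\theta)$, let $x=(u,h(u,\theta)\pm\varepsilon)$. Change the coordinate $c$ of $\theta$ to obtain the parameter $\theta'$ whose boundary passes through $x$. Then $|\theta'-\theta|=O(\varepsilon)=o(\varrho')$, and $(u,\theta')$ is asymptotically uniform in total variation.

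On the parameters in $Q^{\mathbb C}$ whose boundary passes through $x$, we have $\|M(x,\cdot)\|\le\gamma(u)$. Equation 4.1 and Markov's derivative inequality therefore give, with probability tending to one,

$$\|M(x,\theta)-M(x,\theta')\|\le C\varepsilon(\varrho')^{-\kappa_0-\eta}\gamma+o(\gamma)=o(\gamma).$$

Also $M(x,\theta')=\gamma N(u,\theta')=\gamma N(u,\theta)+o(\gamma)$, by Cauchy's estimates. The number $f^\top w$ is a positive multiple of $f'^\top Mw'$. Hence equation 5.2 implies equation 5.4 outside an additional fraction $o(1)$. This estimate is uniform over the active cubes, since equation 4.1 holds along every sequence.

Now let $\Phi$ be the volume-weighted average of $\Psi(Q)+s\log(\delta/\varrho)$ over the current partition. Initially $\Phi=0$. By equation 5.5, each round lowers $\Phi$ by at least the fraction of $Q_0$ that is active.

Since $\Phi\le0$, equation 5.3 bounds the average of $\log(\delta/\varrho)$ by $(C_0/s)\log n$. A cube that is too small to be active has $\log(\delta/\varrho)\ge(\eta/2)\log n$. Such cubes occupy a fraction at most $2C_0/(s\eta)=1/4$. Cubes on which equation 5.2 fails too often occupy a fraction $o(1)$.

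Each round therefore lowers $\Phi$ by at least $1/2$. At the end, $\Phi<-C_0\log n$, contrary to equation 5.3. This proves Theorem 2. ∎

## 6 Conclusion

We have compared the TOP kernels with all extractors whose features have polynomial precision. Under algebraic independence along the Bayes boundary, they have the optimal exponent. That exponent increases only when there are enough features to hold the next full order of derivatives. For nondegenerate Gaussian mixtures, every fixed number of such features leaves a polynomial excess error.

Three questions remain. The precision restriction enters only through equation 5.1, and we have not removed it. The two bounds for mixtures do not match. Finally, our results fix $D$ and determine rates only up to $n^{o(1)}$, so the regime in which $D$ grows with $n$ is open.

## Appendix A: Averaging and Exact Solutions

We use rescaled variables, so that $Q=[-1,1]^p$. The graph $h$ becomes $\Gamma(u,\theta)$. As the original cube shrinks to $\theta_0$, $\Gamma$ tends to $\ell(u)^\top\theta$ with all derivatives, also for bounded complex $\theta$.

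Let $\Omega$ be a probability space carrying a uniform point $u(\omega)\in\mathcal U$. Let $a(\omega,\theta)$ be measurable, with fixed compact support in $\theta$ and uniformly bounded $\theta$-derivatives of each order. Define

$$T_\Gamma F(\theta)=E_\omega\big[a(\omega,\theta)F(\omega,\Gamma(u,\theta))\big].$$

Write $T$ for the case $\Gamma=\ell^\top\theta$, and $H^t$ for Sobolev spaces. The next lemma is of the type introduced by Golse et al. (1988).

**Lemma 2.** *(a) For every real $t$, $T$ maps $L^2(\Omega;H^t(\mathbb R))$ boundedly into $H^{t+1/2}(\mathbb R^p)$. Thus its adjoint also gains half a derivative.*

*(b) If $\Omega=\mathcal U$ and $\Gamma\to\ell^\top\theta$ in $C^\infty$, then $T_\Gamma\to T$ in $L^2$ operator norm.*

*Both statements are uniform in $a$.*

*Proof.* (a) Let $\lambda$ and $\zeta$ be the frequencies dual to $z$ and $\theta$. The Fourier kernel of $T$ is $O((1+|\zeta-\lambda\ell|)^{-J})$ for every $J$. Its integral in $\zeta$ is bounded. Its integral in $(\omega,\lambda)$ is $O((1+|\zeta|)^{-1})$, because $\ell_1=1$ and $\ell_2$ has a bounded density. The ratio of the Sobolev weights is absorbed by increasing $J$. Schur's test gives the claim.

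(b) By Minkowski's inequality, we may fix all coordinates of $u$ except $u_1$. The Fourier kernel of $T_\Gamma^*T_\Gamma$ is an oscillatory integral in $\theta$ with phase $\lambda\Gamma(u,\theta)-\lambda'\Gamma(u',\theta)$. Since $\partial\ell_2/\partial u_1\ne0$, its gradient has size comparable to

$$|\lambda-\lambda'|+|\lambda||u_1-u_1'|.$$

Its higher derivatives are bounded by a constant times this quantity. Integration by parts and Schur's test show that the frequencies $|\lambda|\ge\lambda_0$ contribute $O(\lambda_0^{-1/2})$ to the norm of $T_\Gamma$. On the remaining frequencies, convergence follows from the mean value theorem and Bernstein's inequality. ∎

**Lemma 3.** *Let $N(\omega,\theta)$ be measurable in $\omega$, and holomorphic and uniformly bounded for $\theta\in Q^{\mathbb C}$, with real values on $Q$. Let $F(\omega,z)$ and $H(\theta)$ be bounded measurable positive semidefinite matrices such that*

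$$F(\omega,\ell^\top\theta)N(\omega,\theta)H(\theta)=0$$

*almost everywhere on $\Omega\times Q$. Then there is $\mu>0$ such that, for each $m$, the following holds for a positive measure set of $\theta_1\in Q$.*

*There is a $C^m$ field $\Pi$ of orthogonal projections near $\theta_1$. For $\omega$ in an event of probability at least $\mu$, there is a $C^m$ field $P(\omega,\cdot)$ of orthogonal projections near $\ell^\top\theta_1$. Finally, $\theta_1$ is a density point of the set where $\Pi H=H$, $PF=F$, and $PN\Pi=0$.*

*Proof.* On the current cube, use the operators

$$\mathcal RF(\theta)=E_\omega\big[N^\top F(\omega,\ell^\top\theta)N\big],\qquad \mathcal R^*H(\omega,z)=\int\chi\,NHN^\top\,\delta_0(z-\ell^\top\theta)\,d\theta .$$

Here $\chi$ is smooth, positive inside the cube, and zero outside it, and $\delta_0$ is the Dirac mass. Both operators preserve boundedness and positive semidefiniteness. By Lemma 2(a), both gain half a derivative locally. Recall also that smooth functions preserve $H^t\cap L^\infty$ locally.

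*Step 1.* Put $S=\mathcal RF$. It lies locally in $H^{1/2}$, and $SH=0$. Choose a subcube $Q_1$ on which the essential supremum $j$ of $\operatorname{rank}S$ is least. Then $E=\{\theta\in Q_1:\operatorname{rank}S=j\}$ has positive measure in every subcube of $Q_1$.

Let $\sigma_i(S)$ be the elementary symmetric functions of the eigenvalues, and put

$$H_1=\sum_{i=0}^j(-1)^i\sigma_{j-i}(S)S^i .$$

On $E$, this is a positive multiple of the projection onto $\ker S$. It vanishes almost everywhere else in $Q_1$. Thus $H_1$ lies locally in $H^{1/2}$, satisfies $FNH_1=0$, and has range containing that of $H$ on $E$.

*Step 2.* For almost every $\omega$, the matrix $\mathcal R^*H_1$ lies in $H^1(\mathbb R)$ and is therefore continuous in $z$. On the open subset of the interior of $\ell^\top Q_1$ where its rank is maximal, let $P$ project onto its kernel. Then $P$ is continuous, $PF=F$, and $PNH_1=0$ almost everywhere. There are countably many dyadic cubes. Hence one closed cube is mapped into this open set for all $\omega$ in an event $\Omega'$ of positive probability.

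*Step 3.* On that cube, $\mathcal R(P1_{\Omega'})$ is continuous, so it has constant rank on a subcube. Let $\Pi$ project onto its kernel. Then $\Pi$ is continuous, $PN\Pi=0$ on $\Omega'$, and $\Pi H=H$ almost everywhere on $E$.

*Step 4.* Consider all choices of a subcube of $Q_1$, an event of positive probability, and continuous projections $P,\Pi$ with these properties, including $PF=F$. Fix one with $\Pi$ of maximal rank. Call its event $\Omega'$, and put $\mu=\Pr(\Omega')$.

Suppose that $\Pi\in H^t$ on a subcube, as is true for $t=0$. Repeat step 2 with $\Pi$ in place of $H_1$, within $\Omega'$. On a smaller cube and event, this gives a projection in $H^{t+1/2}$ whose range contains that of $P$. Shrink the event so that its norms are uniformly bounded. Step 3 then gives a projection in $H^{t+1}$ whose range contains that of $\Pi$. By maximality, it equals $\Pi$. By induction and Sobolev embedding, $\Pi$ is $C^m$ on some subcube.

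*Step 5.* On that subcube, $FN\Pi=0$ for almost every $\omega$ in the original event $\Omega'$. The matrix $S'=\mathcal R^*\Pi$ is $C^m$ in $z$, and $FS'=0$ almost everywhere.

Almost every $z_1$ is a density point of the set where $S'$ has the same rank as at $z_1$. Near $z_1$, redefine $P$ as the spectral projection for the eigenvalues that vanish at $z_1$. It is $C^m$. On that set it projects onto $\ker S'$, so $PF=F$ and $PN\Pi=0$ almost everywhere there. By Fubini's theorem, almost every point $\theta_1$ of $E$ in the subcube has the required property. ∎

## Appendix B: Proof of Lemma 1

Fix $s$, and suppose that the lemma fails. Take counterexamples with $\beta=1/i$ and $\Lambda=i$, in rescaled variables. Restrict $z$ to a fixed bounded interval that contains all relevant values.

*The limiting equation.* Put $k_\pm=f_i'(u,\Gamma_i\pm\varepsilon_i)^\top N_iw_i'$. Let $\chi\ge0$ be smooth and supported inside $Q$. Lemma 2(b) gives $\int\chi(k_+-k_-)\to0$. By equation 5.4 and $|k_\pm|\le1$, it follows that $\int\chi k_+^2\to0$.

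Put $F_i=f_i'f_i'^\top$ and $H_i=w_i'w_i'^\top$. A second use of Lemma 2(b) gives

$$\int\chi\operatorname{tr}\big(F_i(u,\ell^\top\theta)N_iH_iN_i^\top\big)\,du\,d\theta\to0. \tag{B.1}$$

Along a subsequence, $H_i\to H$ weak-\*. The triples $(u,N_i(u,\cdot),F_i(u,\cdot))$ lie in a compact metrizable space, with locally uniform convergence for $N_i$ and weak-\* convergence for $F_i$. By Skorokhod's theorem, we may realize a subsequence on one probability space $\Omega$ so that it converges almost surely to $(u,N,F)$.

By Lemma 2(a), mollifying $F_i$ in $z$ changes equation B.1 by a uniformly small amount. After mollification we can pass to the limit. Hence $\operatorname{tr}(FNHN^\top)=0$, and so $FNH=0$ almost everywhere.

Take $\mu$ from Lemma 3, and choose $m$ with $\mu m/32\ge s+1$. Call the points $\theta_1$ supplied by that lemma *good*.

*Frames near a good point.* Let $\tilde Q$ be a dyadic cube of small radius $\rho$ containing a good point $\theta_1$. Put $\lambda=\rho^m$. Let $\tilde P$ and $\tilde\Pi$ be the Taylor polynomials of degree $m$ of $P$ and $\Pi$, at $\ell^\top\theta_1$ and $\theta_1$. Define

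$$U=\tilde P+\lambda I,\qquad V=\tilde\Pi+\lambda I .$$

The Taylor errors are $o(\lambda)$ at distance $O(\rho)$. For small $\rho$, we therefore have at the real points

$$\|U^{-1}\|,\|V^{-1}\|\le2/\lambda,\qquad\|U^{-1}P\|,\|V^{-1}\Pi\|\le4 .$$

The $C^m$ function $PN\Pi$ vanishes on a set with density point $\theta_1$. All its derivatives up to order $m$ thus vanish there. Consequently $\|U^\top NV\|=O(\lambda)$ on $\tilde Q^{\mathbb C}$, and $\|V\|\le2$ on that polydisc.

Now let $i\to\infty$ with $\rho$ fixed. On the set where $\Pi H=H$, weak convergence gives $(I-\Pi)w_i'\to0$ in $L^2$. The rest of $\tilde Q$ is a fraction that tends to zero with $\rho$. Hence

$$\limsup_iE_{\tilde Q}\log|V^{-1}w_i'|\le o(\log(1/\lambda))\qquad(\rho\to0).$$

The same argument applies to $U^{-1}f_i'$ for each $\omega$ in the event of Lemma 3. Indeed, the law of $\Gamma_i$ on $\tilde Q$ converges in total variation to that of $\ell^\top\theta$.

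For all sufficiently small $\rho$, there is therefore an event of probability at least $\mu/2$ on which the coefficients of $U$ are bounded and

$$\limsup_i\Big(E_{\tilde Q}\log|U^{-1}f_i'|+\log\sup_{\tilde Q^{\mathbb C}}\|U^\top N_iV\|\Big)\le-\tfrac12\log(1/\lambda).$$

Outside this event, use $U=I$, for which the expression is at most $\log2$.

These choices depend on $\omega$. For each $i$ and $u$, we can instead choose a nearly best $U$ from a countable dense subset of the same bounded family. That choice is measurable in $u$, and its expectation is no worse, up to an arbitrarily small error. By Fatou's lemma, for small $\rho$ and then large $i$, the first three terms of equation 5.5 have average at most

$$-\tfrac18\mu m\log(1/\rho)\quad\text{on }\mathcal U\times\tilde Q .$$

*The partition.* Choose a dyadic cube $Q^*$ in which the good points have density greater than $1/2$. Partition $Q$ into cubes of this size, and subdivide only $Q^*$ into cubes of radius $\rho$.

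For small $\rho$, at least a quarter of these small cubes contain a good point for which the preceding estimates already hold. Use the frames just constructed on them, and identity frames everywhere else. With identity frames, the first three terms of equation 5.5 have nonpositive sum. For large $i$, the left side of equation 5.5 is then at most

$$\frac{|Q^*|}{|Q|}\Big(s-\frac{\mu m}{32}\Big)\log\frac1\rho+C\ \le\ -\frac{|Q^*|}{|Q|}\log\frac1\rho+C,$$

where $C$ does not depend on $\rho$. Fix $\rho$ so small that this is below $-1$. The depth of the partition and the degrees, coefficients, and inverses of the frames are bounded independently of $i$. For large $i$, this contradicts the choice of the counterexample. ∎
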